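\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\tilde O}

\title{Which Learning Problems Have Coresets in Vertical Federated Learning?\\ A Characterization, and the Price of $k$-Means}
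\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning (VFL), the features of $n$ samples are split among $T$ parties. Huang, Li, Sun and Zhao built coresets with sublinear communication for two learning tasks, under assumptions on the data. We determine when this can be done for an arbitrary family of nonnegative losses, with no assumption on the data. For two parties, the answer is given by a geometric parameter that we call the \emph{vertical sensitivity}. It is a lower bound on the communication of every protocol, up to a logarithm, and one algorithm attains it up to the VC dimension, the row length and logarithms. For any number of parties, we show that if small coresets exist offline, then building one is polynomially equivalent to estimating the loss of a single fixed model. For $k$-means we find a threshold in the number of output centers. With $T\ge k-1$ parties, $2^{k-1}+k$ centers give a $(1+\eps)$-approximation with communication polylogarithmic in $n$. With $0.4\cdot 2^{k-1}$ centers, every finite approximation ratio requires $\Omega(n/k^2)$ bits. We locate this threshold up to a constant factor for every $T$.
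\end{abstract}

\section{Introduction}

In vertical federated learning (VFL), each party holds a few columns of a common data table. Even the loss of one sample depends on all the parties, so a single pass over $n$ samples normally costs communication linear in $n$. Huang, Li, Sun and Zhao~\cite{HLSZ} proposed to avoid this cost with a \emph{coreset}, a small weighted sample that preserves the loss of every model. Their scheme samples rows in proportion to a sum of locally computed scores. It works for regression if the column spaces of the parties are far from linearly dependent. It works for $k$-means if one party alone sees all pairwise distances up to a bounded factor. They also proved that coresets for $3$-means need $\Omega(n)$ communication in general.

So some problems with tiny offline coresets become hard once the features are split, and it was not known what separates them from the easy ones. Nor was it known whether sampling by local scores is the right method, or what can be saved for $k$-means when the data assumption fails. The question behind~\cite{HLSZ} is thus the following.

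\begin{quote}
\emph{Which learning problems can be summarized or solved in VFL with sublinear communication, on all datasets and with no loss in quality?}
\end{quote}

Our answer starts with one change to the scheme of~\cite{HLSZ}. Each party maps its part of a row to a \emph{vector}, and the score of the row is the squared length of the sum of these vectors. The contributions of different parties can now cancel. The \emph{vertical sensitivity} $V$ of a loss family is the least average score needed to dominate its sensitivities (Definition~\ref{def:V}). We show that $V$ plays the role in VFL that total sensitivity plays offline.

\paragraph{Our contribution} Below, $b$ is the number of bits in one row.
\begin{enumerate}
\item \emph{A characterization for two parties.} For every loss family, any randomized interactive protocol for coresets needs $\Omega(V/\log n)$ bits (Theorem~\ref{thm:lower}). Conversely, $\tO(\eps^{-2}\Delta VTb)$ bits suffice for any number $T$ of parties, where $\Delta$ is bounded both by the VC dimension and in terms of the offline coreset size (Theorem~\ref{thm:upper}). Hence, for two parties, sampling by vector scores is a universal method.
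\item \emph{An equivalence for any number of parties.} Up to a polynomial in the offline coreset size, $1/\eps$, $b$ and $\log n$, building a coreset costs the same as estimating the loss of one publicly known model within a constant factor (Theorem~\ref{thm:reduction}).
\item \emph{The price of $k$-means.} Coresets for $2$-means need no data assumption (Theorem~\ref{thm:two}), which settles the case not covered by the lower bound of~\cite{HLSZ}. For general $k$, sublinear communication must be paid for with extra centers, and we determine their number up to a constant factor (Theorems~\ref{thm:klower} and~\ref{thm:kupper}). It is $\Theta(k^2)$ for two parties and grows to $\Theta(2^k)$ at $T=k-1$, after which it stops growing.
\end{enumerate}
These results concern communication only: we do not bound local computation. For $T\ge3$ we prove the equivalence in item~2 but no geometric criterion (Remark~\ref{rem:three}).

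\subsection{More related works}

\paragraph{Vertical federated learning} Ding et al.~\cite{Ding} approximate $k$-means through the product grid of local centers, with communication linear in $n$. That grid has $k^T$ points. Later work selects samples by local clustering~\cite{TreeCSS} or compresses the messages of gradient methods~\cite{CVFL,EFVFL}.

\paragraph{Coresets} Sensitivity sampling is due to~\cite{LS,FL}. For horizontally split data see~\cite{BEL,CWWZ}; there coresets can simply be merged, so our question does not arise. Linear sketches also apply to vertically split data. They sample rows by norm or leverage score~\cite{MRWZ,MO}, and yield coresets for a list of regression losses~\cite{MO}. We therefore claim no novelty for regression. Our sampling primitive is a variant of these sketches, which build on~\cite{CCF,AKO}. Our outer recursion and its leave-one-out analysis follow the repeated halving of Cohen et al.~\cite{CLM}. For a general offline theory of Boolean losses see~\cite{BG}.

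\paragraph{Communication and embeddings} The closest lower bounds are those of Andoni, Jayram and P\u{a}tra\c{s}cu~\cite{AJP} and Andoni, Krauthgamer and Razenshteyn~\cite{AKR}, who relate protocols for distance estimation to embeddings into Hilbert space. Like them, we use the Hellinger distance method of Bar-Yossef et al.~\cite{BJKS}. Zero-one laws for streaming~\cite{BO,BCWY} treat sums $\sum_i h(x_i-y_i)$ for nearly all univariate $h$. Our losses need have no metric or translation structure, and a whole family of them must be preserved at once. We know of no earlier characterization of this kind.

\section{Problem Formulation/Model}

\paragraph{Vertical federated learning model.} Rows lie in $\Z=\mathcal X_1\times\dots\times\mathcal X_T$, where each $\mathcal X_j$ is a finite set with at least two elements, such as feature vectors at a fixed precision. Let $b=\sum_j\lceil\log_2|\mathcal X_j|\rceil$. A dataset is a list $P=(z_1,\dots,z_n)$ of rows, and party $j$ holds $z_1^{(j)},\dots,z_n^{(j)}$. Labels count as features. Parties talk only to a server, random coins are public, and we count bits in the worst case. Throughout, $n,T\ge2$ and $\eps\in(0,1/2]$. The notation $\tO$ hides powers of $\log(nT/\eps)$, and of $\log k$ and $\log(1/\delta)$ where these appear.

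A \emph{loss family} $\F$ is any set of functions $f:\Z\to\R_{\ge0}$, not all zero. We identify a sub-dataset with its index set $I$ and write $f(I)=\sum_{i\in I}f(z_i)$. Let $\vc(\F)$ be the VC dimension of the sets $\{z:f(z)\ge t\}$, for $f\in\F$ and $t>0$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{definition}[\bf Coresets]
A set $S\subseteq[n]$ with weights $w\ge0$ is an $\eps$-coreset of $P$ if $f(S,w):=\sum_{i\in S}w_if(z_i)\in(1\pm\eps)f(P)$ for all $f\in\F$. The \emph{offline size} $m(n,\eps)$ is the least $m$ such that every dataset with at most $n$ rows has an $\eps$-coreset of size at most $m$. The \emph{total sensitivity} $G(n)$ is the maximum of $\sum_i\sup_{f}f(z_i)/f(P)$ over these datasets.
\end{definition}

\begin{definition}[\bf Communication complexities]
$\CC(n,\eps)$ is the least $c$ with the following property. For each $q\le n$, some $c$-bit scheme leaves the server with an $\eps$-coreset, with probability at least $0.9$, on every dataset of $q$ rows. The scheme must deliver the coreset rows to the server, at $b$ bits each.

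$\Est(n)$ is the least $c$ such that, for each $f\in\F$ and $q\le n$, some $c$-bit scheme outputs a number in $(1\pm\frac12)f(P)$, with probability at least $0.9$, on every dataset $P$ of $q$ rows.
\end{definition}

We charge for the rows because $S=[n]$ would otherwise be a free answer. By definition,
\begin{equation}\label{eq:trivial}
\CC(n,\eps)\ \ge\ \max\{\,b\cdot m(n,\eps),\ \Est(n)\,\}.
\end{equation}

\begin{definition}[\bf Vertical $k$-means clustering (VKMC)]
Here $\mathcal X_j\subset\R^{d_j}$ and $d=\sum_jd_j$. For finite $C\subset\R^d$ let $\cost(P,C)=\sum_i\dist(z_i,C)^2$, and let $\OPT$ be its minimum over $|C|\le k$. The loss family consists of the functions $\dist(\cdot,C)^2$ with $|C|\le k$.
\end{definition}

\begin{problem}
Determine $\CC(n,\eps)$ for every loss family. For VKMC, also determine how many centers the server must output in order to compete with $\OPT$ using $o(n)$ communication.
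\end{problem}

\section{A Unified Scheme for VFL Sampling via Vector Scores}\label{sec:unified}

\begin{definition}[\bf Scores]
A \emph{score} is a function $g(z)=\|\sum_{j\in[T]}\phi_j(z^{(j)})\|^2$, where the $\phi_j$ are arbitrary maps from $\mathcal X_j$ to a common Euclidean space.
\end{definition}

Scores form a convex cone, by taking direct sums. The cone contains every nonnegative function of one party's data, and hence the additive scores of~\cite{HLSZ}. It also contains the squared norm of any affine function of locally computed features.

Algorithm~\ref{alg:vis} samples by a public score $a$. Its basic step is a \emph{test} that tells whether $a(J)$ is large or small on a public set $J$. In a test, each party sends one Gaussian projection modulo $1$, so the cost depends on neither the dimension nor the length of the vectors. The subroutine \textsc{Find} hashes indices into buckets and tests each bucket (Lemma~\ref{lem:find}). To \emph{open} a row, the server announces its index, collects its pieces and forwards the row to all parties. This costs $\tO(Tb)$ bits.

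\begin{algorithm}[ht]
\caption{Sampling by a vector score}\label{alg:vis}
\begin{algorithmic}[1]
\Require a public score $a$, a bound $A$, and public independent uniform $u_i\in(0,1]$
\State Open every row with $u_i\le1/n$.
\For{$r=1,\frac12,\frac14,\dots$ with $r\ge1/n$}
\State $I_r\gets\{i:r/2<u_i\le r\}$.
\State Run \textsc{Find} on $I_r$ with the numbers $2a(z_i)/r$ and the bound $O(A+\log(n/\delta))$.
\State Open the rows that it returns.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Guarantee for Algorithm~\ref{alg:vis}]\label{thm:vis}
Consider a dataset with at most $n$ rows, and let $A\ge\max\{1,\sum_i\min(1,a(z_i))\}$. With probability at least $1-\delta$, Algorithm~\ref{alg:vis} opens every row with $u_i\le\max(a(z_i),1/n)$, opens $\tO(A)$ rows in total, and uses $\tO(ATb)$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:vis}. All our schemes abort if they exceed their budget, so their costs hold in the worst case.

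\paragraph{Privacy issue.} The construction in~\cite{HLSZ} transmits only indices and scores. Ours shows the opened rows to all parties and sends sketches of the other rows to the server. We make no privacy claim. Our lower bounds hold whether or not a scheme is private.

\section{Coreset Construction for General Losses}\label{sec:general}

\begin{definition}[\bf Vertical sensitivity]\label{def:V}
For a distribution $\mu$ on $\Z$, let $s_\mu(z)=\sup_{f\in\F}f(z)/\E_\mu f$. Define
\[
V(n)=\sup_\mu\ \inf\big\{\E_\mu g:\ g\text{ is a score and }g(z)\ge\min(n,s_\mu(z))\text{ for all }z\in\Z\big\}.
\]
\end{definition}

The inner problem is a semidefinite program. Its constraints include the rows \emph{outside} the support of $\mu$, because a scheme must make sure that no such row is hiding in the data. Taking $\mu$ uniform on a dataset gives $1\le G(n)\le V(n)$, and a constant score gives $V(n)\le n$.

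\paragraph{Communication complexity lower bound.} Every two-party protocol can be converted into a score. All proofs for this section are in Appendix~\ref{app:general}.

\begin{theorem}[\bf Vertical sensitivity is necessary]\label{thm:lower}
Let $T=2$. For every loss family, $\CC(n,1/2)=\Omega(V(n)/\log n)$.
\end{theorem}

Each party maps its half of a row to the square root of the transcript distribution conditioned on that half. If the protocol is short, the two vectors are close on typical rows. On a row of high sensitivity they are far apart, unless one half already looks suspicious, and a local score covers that case. The proof applies to any summary from which the server can estimate each loss.

\paragraph{Communication-efficient coreset construction.} The difficulty in the converse is that the right score depends on the unknown data. A score fitted to a sample may be very large on the other rows, since the cone of scores can have dimension exponential in $b$. Algorithm~\ref{alg:main} avoids fitting. By a minimax argument, it picks one score that is small on \emph{every} dataset whose losses are dominated by those of the sample. We then prove that the real dataset is of this kind after a few rows are removed. For a large constant $c_0$, put
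\begin{equation}\label{eq:K}
\Delta=1+\min\{\vc(\F),\ m(n,\eps/20)/\eps\},\qquad
K=c_0\,\eps^{-2}\log\tfrac n\eps\,\big(\Delta\log^2n+\log\tfrac1{\eps\delta}\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Vertical federated coreset construction for a loss family $\F$}\label{alg:main}
\begin{algorithmic}[1]
\State $h\gets\lceil\log_2(100n)\rceil$, $\delta\gets1/(200h)$, and $K$ as in \eqref{eq:K}.
\State $P_0\gets P$. Using public coins, $P_{\ell+1}$ keeps each index of $P_\ell$ with probability $1/2$.
\State $(S,w)\gets\emptyset$.
\For{$\ell=h-1,\dots,0$}
\State Let $\hat f=f(S,w)$ for $f\in\F$, and $s(z)=\min\{1,\sup_f f(z)/\hat f\}$.
\State Take the score $g\ge s$ of Lemma~\ref{lem:minimax}. Run Algorithm~\ref{alg:vis} on $P_\ell$ with $a=2Kg$, $A=30KV(n)/\delta$ and fresh $u_i$.\label{line:find}
\State Let $p_i=\min\{1,\max(2Ks(z_i),1/n)\}$. Set $S\gets\{\text{opened }i:u_i\le p_i\}$ and $w_i\gets1/p_i$.
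\EndFor
\State\Return $(S,w)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Vertical sensitivity is sufficient]\label{thm:upper}
For every $T$, every loss family and every dataset, Algorithm~\ref{alg:main} returns an $\eps$-coreset of size $\tO(\eps^{-2}\Delta G(n))$ with probability at least $0.95$. It uses $\tO(\eps^{-2}\Delta V(n)\,Tb)$ bits.
\end{theorem}

Line~\ref{line:find} can also be implemented with no scores at all, by calling a loss estimator on a few random models.

\begin{theorem}[\bf Coresets reduce to estimating one loss]\label{thm:reduction}
For every $T$ and every loss family,
\[
\CC(n,\eps)=\tO\big(\eps^{-2}\Delta\,G(n)^2(\Est(n)+Tb)\big)=\tO\big(\eps^{-3}m(n,\eps/20)^3(\Est(n)+Tb)\big).
\]
\end{theorem}

Together with \eqref{eq:trivial} and $T\le b$, the three theorems give our main result.

\begin{corollary}[\bf Characterization of VFL coresets]
Let the loss family depend on $n$, and call a quantity \emph{small} if it is at most $(\log n)^{O(1)}$ for every constant $\eps$. Suppose that $b$ is small.
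\begin{enumerate}
\item For any $T$, $\CC(n,\eps)$ is small if and only if $m(n,\eps)$ and $\Est(n)$ are small.
\item For $T=2$, $\CC(n,\eps)$ is small if and only if $m(n,\eps)$ and $V(n)$ are small.
\item For $T=2$, if $\vc(\F)$ is small, then $\CC(n,\eps)=\tilde\Theta(V(n))$ for every constant $\eps$.
\end{enumerate}
\end{corollary}

\begin{remark}[Computing $V$]\label{rem:examples}
Several known results become short calculations.

(a) \emph{Least squares.} Let $f_\theta(z)=\langle\theta,v(z)\rangle^2$, where each coordinate of $v(z)\in\R^D$ is computed by one party, and let $\Sigma=\E_\mu vv^\top$. Then $s_\mu=v^\top\Sigma^+v$ if $v$ is in the range of $\Sigma$, and $s_\mu=\infty$ otherwise. Adding a large multiple of $\dist(v,\mathrm{range}\,\Sigma)^2$ to $v^\top\Sigma^+v$ gives a feasible score. So $V\le D$. Also $\vc(\F)=O(D)$.

(b) \emph{$3$-means.} Let $\mu$ be uniform on $(0,0),(0,1),(1,0)$, so $s_\mu(1,1)=\infty$. For every score, the vector at $(1,1)$ is a signed sum of the vectors at these three rows. Hence $g(1,1)\le9\E_\mu g$ and $V\ge n/9$.

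(c) \emph{Intermediate growth.} Let $f(x,y)=|x-y|^p$ on $\{0,\dots,R\}^2$, with $p>2$ fixed and $R=\lfloor n^{1/p}\rfloor$. Let $\mu$ be uniform on the $2R+1$ rows $(a,a)$ and $(a+1,a)$. The same argument gives $R^p\le g(0,R)\le(2R+1)^2\E_\mu g$ for every feasible $g$. So $V=\Omega(n^{1-2/p})$, the exponent of~\cite{BJKS}.
\end{remark}

\begin{remark}[Three or more parties]\label{rem:three}
Theorem~\ref{thm:lower} applies to every division of the parties into two groups, but $V$ itself is not a lower bound when $T\ge3$. The loss $z^{(1)}\oplus z^{(2)}\oplus z^{(3)}$ has $V=\Theta(n)$, since rows of odd parity are affine combinations of rows of even parity. Yet sketches modulo $2$ estimate it cheaply. Moreover, three-party loss estimation contains number-on-forehead disjointness~\cite{She}: give each party two of three bits and let $f$ be their product.
\end{remark}

\section{Coresets and Centers for VKMC}\label{sec:kmeans}

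The lower bound of~\cite{HLSZ} requires $k\ge3$. This is exactly where hardness begins. All proofs for this section are in Appendix~\ref{app:kmeans}.

\begin{theorem}[\bf Coresets for $2$-means]\label{thm:two}
For $k=2$ and all $T,d,n$, we have $V(n)\le196$. Consequently $\CC(n,\eps)=\tO(\eps^{-2}dTb)$.
\end{theorem}

For larger $k$, the hardness of coresets does not rule out finding good centers. Define
\[
M(k,T)=\max\Big\{\prod_{j\in[T]}(k_j+1):\ k_j\in\mathbb Z_{\ge0},\ \sum_jk_j\le k-1\Big\}.
\]
Then $M(k,2)=\lfloor(k+1)^2/4\rfloor$, and $M(k,T)=2^{k-1}$ for $T\ge k-1$. Also $k\le M(k,T)\le2M(k-1,T)$ for $k\ge2$.

\paragraph{Communication complexity lower bound for VKMC.} Too few centers force linear communication.

\begin{theorem}[\bf Extra centers are necessary]\label{thm:klower}
Let $k\ge3$, and let each party hold one feature in $\{0,\dots,k\}$. Suppose that a scheme outputs a set $C$ of at most $0.85\,M(k-1,T)$ centers. Suppose also that, for some finite $\alpha$, on every dataset $\cost(P,C)\le\alpha\,\OPT$ with probability at least $0.9$. Then the scheme uses at least $n/(800k^2)$ bits.
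\end{theorem}

This covers schemes with $0.4\,M(k,T)$ centers. For $k\ge5$ it covers schemes with exactly $k$ centers.

\paragraph{Communication-efficient clustering.} Each party describes its nearest local center by at most $k-1$ bits, one for each edge of a spanning tree. We prove that some $k-1$ of these bits, among all the parties, predict the whole row linearly with error $O(k^3)\OPT$. The predictor takes at most $M(k,T)$ values. Its error is a score, so we can sample the rows that it serves badly and add centers for them. The selection of bits is in the spirit of feature selection for $k$-means~\cite{BMD}.

\begin{algorithm}[ht]
\caption{Vertical federated $k$-means with no data assumption}\label{alg:kmeans}
\begin{algorithmic}[1]
\State Each party $j$ publishes a set $C_j$ of at most $k$ of its own values that is a $2$-approximation for its local $k$-means problem. Let $\hat z^{(j)}$ be the point of $C_j$ nearest to $z^{(j)}$.
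\State Root a minimum spanning tree of each $C_j$. For each of its edges $e$, let $\beta_e(z)\in\{0,1\}$ indicate that $e$ is on the path from the root to $\hat z^{(j)}$.
\State Use Algorithm~\ref{alg:main} to get a $\frac12$-coreset $(S_0,w_0)$ for least squares with features $(z,\beta(z),1)$.
\State Among affine functions $c$ of at most $k-1$ bits $\beta_e$, choose one that minimizes $g(S_0,w_0)$, where $g(z)=\|z-c(z)\|^2$. Set $C_0\gets c(\Z)$ and $\gamma\gets2g(S_0,w_0)$. If $\gamma=0$, return $C_0$.
\State Use Algorithm~\ref{alg:vis} to draw $(S,w)$ with $p_i=\min\{1,\max(K'g(z_i)/\gamma,1/n)\}$ and $w_i=1/p_i$, where $K'=\tO(dk^7\eps^{-2})$.
\State\Return $C_0\cup C$, where $C$ has at most $k$ points and minimizes the cost of $C_0\cup C$ on $(S,w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Extra centers are sufficient]\label{thm:kupper}
On every dataset, with probability at least $0.9$, Algorithm~\ref{alg:kmeans} returns at most $M(k,T)+k$ centers of cost at most $(1+\eps)\OPT$. It uses $\tO\big(((d+kT)^2+dk^7\eps^{-2})\,Tb\big)$ bits.
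\end{theorem}

The communication is polynomial in $k$ even when the number of centers is exponential.

\section{Conclusion and Future Directions}

A loss family with small offline coresets has cheap VFL coresets exactly when its individual losses are cheap to estimate. For two parties, this happens exactly when its sensitivities are dominated by squared Euclidean distances of small average. For $k$-means, sublinear communication is possible on all datasets at the price of $\Theta(M(k,T))$ centers.

Three questions remain. The first is a geometric criterion for $T\ge3$, which must at least allow sums in finite abelian groups. The second is when the factor $\Delta$ in Theorem~\ref{thm:upper} is needed. The third is whether our general schemes can be made private and computationally efficient.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:vis}}\label{app:vis}

Let $a_i\ge0$ be numbers indexed by a public set $I$ with $|I|\le n$. A \emph{test} is a scheme that takes a public set $J\subseteq I$. It says yes with probability at least $0.6$ if $\sum_{i\in J}a_i\ge1$, and with probability at most $0.1$ if $\sum_{i\in J}a_i\le2\cdot10^{-4}$.

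\begin{lemma}[\bf The subroutine \textsc{Find}]\label{lem:find}
Given $A\ge\max\{1,\sum_i\min(1,a_i)\}$, we can use $O(A\log(n/\delta))$ tests to find, with probability at least $1-\delta$, a set of at most $10^4A$ indices that contains every $i$ with $a_i\ge1$.
\end{lemma}
\begin{proof}
Hash $I$ uniformly into $\lceil10^5A\rceil$ buckets and test each bucket. If $a_i\ge1$, the bucket of $i$ says yes with probability at least $0.6$. Suppose that $a_i<10^{-4}$. The sum of $\min(1,a_{i'})$ over the other indices in its bucket has mean at most $10^{-5}$, so it is below $10^{-4}$ with probability at least $0.9$. Hence the bucket says yes with probability at most $0.2$.

Repeat $O(\log(n/\delta))$ times, and return the indices whose bucket said yes in at least $40\%$ of the repetitions. By Hoeffding's inequality, with probability $1-\delta$ we return all $i$ with $a_i\ge1$ and only $i$ with $a_i\ge10^{-4}$.
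\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vis}]
We first give a test for numbers of the form $a_i=\|\sum_j\phi_j(z_i^{(j)})\|^2$. Let $\xi_i$ be public independent standard Gaussian vectors. Party $j$ sends $\sum_{i\in J}\langle\xi_i,\phi_j(z_i^{(j)})\rangle$ modulo $1$, rounded to within $1/(16T)$. The server says yes if the sum of the messages is at distance at least $1/8$ from $\mathbb Z$. This costs $O(T\log T)$ bits.

The exact sum is $Y\sim N(0,\sigma^2)$ with $\sigma^2=\sum_{i\in J}a_i$. If $\sigma^2\le2\cdot10^{-4}$, a yes requires $|Y|\ge1/16$, which has probability at most $256\sigma^2<0.1$. If $\sigma\ge1$, the density of $Y$ modulo $1$ is at most $1+2\sum_{l\ge1}e^{-2\pi^2l^2}<1.01$. A no then requires $\dist(Y,\mathbb Z)<3/16$, which has probability below $0.4$.

For each $r$, the sum $\sum_{i\in I_r}\min(1,2a(z_i)/r)$ has independent terms in $[0,1]$, and its mean is $\sum_i\min(r/2,a(z_i))\le A$. By a Chernoff bound, with probability $1-\delta/2$ all these sums are $O(A+\log(n/\delta))$, and so is the number of $i$ with $u_i\le1/n$. If $1/n<u_i\le a(z_i)$, then $i$ lies in some $I_r$ and $2a(z_i)/r>1$. Now apply Lemma~\ref{lem:find} to each $r$, with failure probability $\delta/(2n)$.
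\end{proof}

\section{Offline Tools}\label{app:offline}

This appendix involves no communication. It adapts the standard analysis of sensitivity sampling~\cite{LS,FL} to the form that we need. Fix a dataset $P$ with at most $n$ rows, let $\eta=\eps/10$, and take $\Delta$ and $K$ from \eqref{eq:K}.

We use the following theorem of Alon, Hanneke, Holzman and Moran~\cite{AHHM}. A class $H\subseteq\{0,1,*\}^n$ \emph{shatters} $Q\subseteq[n]$ if every pattern in $\{0,1\}^Q$ is the restriction of a member of $H$. If $H$ shatters no set of size larger than $q\ge1$, then there is a set of $n^{O(q\log n)}$ binary vectors such that every $h\in H$ agrees with one of them wherever $h\ne*$.

\begin{lemma}[\bf Few level sets]\label{lem:levels}
There is a family $\A$ of index sets with $\log|\A|=O(\Delta\log^2n)$ such that, for all $f\in\F$ and $t>0$, some $U\in\A$ satisfies
\[
\{i:f(z_i)\ge(1+\eta)t\}\subseteq U\subseteq\{i:f(z_i)\ge t\}.
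\]
\end{lemma}
\begin{proof}
For each $(f,t)$, label $i$ by $1$ if $f(z_i)\ge(1+\eta)t$, by $0$ if $f(z_i)<t$, and by $*$ otherwise. It suffices to show that a shattered set $Q$ has size $q=O(\Delta)$. Clearly $q\le\vc(\F)$. Now let $(S,w)$ be an $(\eta/2)$-coreset of $Q$ of size $m\le m(n,\eps/20)$. Let $W$ be its total weight, and put $w_i=0$ outside $S$.

First take $(f,t)$ that labels $S$ by $0$ and $Q\setminus S$ by $1$. Then $Wt\ge f(S,w)\ge(1-\eta/2)(1+\eta)(q-m)t$, so $W\ge q-m$.

Next take $(f,t)$ that labels the $i$ with $w_i>1+\eta/2$ by $1$, and the rest of $Q$ by $0$. Then
\[
0\ge\sum_{i\in Q}(w_i-1-\eta/2)f(z_i)\ge(1+\eta)t(W-2m)-(1+\eta/2)qt .
\]
Hence $(1+\eta)(q-3m)\le(1+\eta/2)q$, which gives $q\le12m/\eta$.
\end{proof}

\begin{lemma}[\bf Sampling]\label{lem:sampling}
Let $B(f)\ge f(P)$ for each $f\in\F$. Let $p_i\in[1/n,1]$ satisfy $p_i\ge\min\{1,Kf(z_i)/B(f)\}$ for all $f$. Put each $i$ in $S$ independently with probability $p_i$ and weight $w_i=1/p_i$. With probability at least $1-\delta$, we have $|f(S,w)-f(P)|\le\eps B(f)$ for all $f\in\F$.
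\end{lemma}
\begin{proof}
The case $B(f)=0$ is trivial, so rescale each $f$ to have $B(f)=1$. Let $t_l=(1+\eta)^{-l}$, and let $L=O(\eta^{-1}\log(n/\eta))$ satisfy $t_L\le\eta/n^2$. Put $\Lambda=\ln(2L|\A|/\delta)$. By \eqref{eq:K}, $K\ge3L\Lambda/\eta$.

Consider $l\in[L]$ and $U\in\A$ such that $p_i\ge\min(1,Kt_l)$ for all $i\in U$. The nonconstant terms of $w(U\cap S)$ are at most $1/(Kt_l)$, and its variance is at most $|U|/(Kt_l)$. By Bernstein's inequality and a union bound, with probability $1-\delta$ all such pairs satisfy
\begin{equation}\label{eq:bern}
\big|w(U\cap S)-|U|\big|\le\eta|U|+\frac{3\Lambda}{\eta Kt_l}.
\end{equation}
Given $f$, let $U_l$ be the set that Lemma~\ref{lem:levels} gives for $t_l$. Then \eqref{eq:bern} applies to $U_l$. Define $f'(i)=\sum_{l=1}^L(t_l-t_{l+1})\mathbf 1[i\in U_l]$. Since $f(z_i)\le1$, telescoping gives
\[
f'(i)\le f(z_i)\le(1+\eta)^2(f'(i)+t_L).
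\]
Since $t_l-t_{l+1}\le\eta t_l$, \eqref{eq:bern} gives $|f'(S,w)-f'(P)|\le\eta+3L\Lambda/K\le2\eta$. Both $P$ and $(S,w)$ have total weight at most $n^2$. Therefore
\[
(1+\eta)^{-2}f(P)-3\eta\le f(S,w)\le(1+\eta)^2(f(P)+3\eta),
\]
and the error is at most $6\eta\le\eps$.
\end{proof}

\begin{lemma}[\bf Offline size bounds total sensitivity]\label{lem:G}
$G(n)\le1+40\,m(n,1/2)\ln n$.
\end{lemma}
\begin{proof}
Fix $\sigma\in(0,1)$. Let $N(\sigma)$ count the rows $i$ for which some $f_i\in\F$ has $f_i(z_i)>\sigma f_i(P)$. Keep each such row with probability $\sigma/20$. Given that $i$ is kept, Markov's inequality shows that the other kept rows have total $f_i$-loss at most $f_i(z_i)/10$ with probability at least $1/2$. So some set $Q$ of at least $\sigma N(\sigma)/40$ of these rows satisfies $f_i(Q\setminus\{i\})\le f_i(z_i)/10$ for all $i\in Q$.

In a $\frac12$-coreset of $Q$, the loss $f_i$ forces $w_i\le1.65$. If $i$ were missing, the estimate of $f_i(Q)$ would be at most $0.165f_i(z_i)$, which is too small. Hence $N(\sigma)\le40\,m(n,1/2)/\sigma$. The total sensitivity of $P$ is $\int_0^1N(\sigma)\,d\sigma$. Use this bound for $\sigma\ge1/n$, and $N(\sigma)\le n$ for smaller $\sigma$.
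\end{proof}

\section{Omitted Proofs in Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $c=\CC(n,1/2)$ and fix a distribution $\mu$ on rows $z=(x,y)$.

\begin{lemma}[\bf A protocol yields a score]\label{lem:extract}
For each integer $q\in[n]$ there is a score $g_q$ with $\E_\mu g_q\le30c/q$, such that $g_q(z)\ge1$ whenever $s_\mu(z)>120q$.
\end{lemma}
\begin{proof}
Run a $c$-bit scheme on $q$ independent rows $(X_1,Y_1),\dots,(X_q,Y_q)$ from $\mu$. Let $\Pi$ consist of the coins and all messages. There are finitely many inputs, so we may assume that the coins take finitely many values. For each $f$, the transcript $\Pi$ determines the estimate $\hat f=f(S,w)$. Let $I$ be uniform in $[q]$ and independent of everything else, and write $(X,Y)=(X_I,Y_I)$. To \emph{plant} a row means to put it in position $I$ before running the scheme. Write $\bar f=\E_\mu f$.

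\emph{Step 1: sensitive rows are rare.} Let $D=\{z:s_\mu(z)>30q\}$. For $z\in D$ choose $f$ with $f(z)>30q\bar f$. If $z$ is planted, then $\hat f>15q\bar f$ with probability at least $0.9$. With no planting, $f(P)\le10q\bar f$ with probability at least $0.9$, so the same event has probability at most $0.2$. By Pinsker's inequality, the divergence of the first law of $(I,\Pi)$ from the second exceeds one bit. The rows are independent, so
\[
\mu(D)\le \mathrm I(X,Y;I,\Pi)=\frac1q\sum_i\mathrm I(X_i,Y_i;\Pi)\le\frac cq .
\]
Define $\mu(\cdot\mid x)$ and $\mu(\cdot\mid y)$ arbitrarily at values of probability zero. Call $x$ \emph{bad} if $\Pr_{y'\sim\mu(\cdot|x)}[(x,y')\in D]>0.1$. Then $\Pr[X\text{ is bad}]\le10c/q$.

\emph{Step 2: the vectors.} Following the direct sum argument of~\cite{BBCR}, let $\tau=(I,X_{<I},Y_{>I},\Pi)$. For every $(x,y)\in\Z$, let $\pi_{xy}$ be the law of $\tau$ when $(x,y)$ is planted. Given $(I,X_{<I},Y_{>I})$, the remaining inputs $X_{>I}$ and $Y_{<I}$ of the two parties are independent. Given the coins, the inputs that produce a fixed sequence of messages form a rectangle. Hence
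\[
\pi_{xy}(\tau)=\alpha_x(\tau)\beta_y(\tau)
\]
for some nonnegative functions $\alpha_x$ and $\beta_y$. Since $Y_{<i}$ is independent of $X_i$ given $(X_{<i},Y_{\ge i})$,
\[
\mathrm I(X;\tau\mid Y)=\frac1q\sum_i\mathrm I(X_i;\Pi\mid X_{<i},Y_{\ge i})\le\frac1q\sum_i\mathrm I(X_i;\Pi\mid X_{<i},Y_1,\dots,Y_q)\le\frac cq .
\]
Symmetrically, $\mathrm I(Y;\tau\mid X)\le c/q$.

Let $\pi_{x*}=\sum_{y'}\mu(y'|x)\pi_{xy'}$ and $\pi_{*y}=\sum_{x'}\mu(x'|y)\pi_{x'y}$. Define unit vectors $\phi(x)=\sqrt{\pi_{x*}}$ and $\psi(y)=\sqrt{\pi_{*y}}$. The inequality $\|\sqrt\pi-\sqrt{\pi'}\|^2\le\mathrm{KL}(\pi\|\pi')$ shows that $\E\|\sqrt{\pi_{XY}}-\phi(X)\|^2$ and $\E\|\sqrt{\pi_{XY}}-\psi(Y)\|^2$ are both at most $c/q$. So $\E\|\phi(X)-\psi(Y)\|^2\le4c/q$, and the score
\[
g_q(x,y)=5\|\phi(x)-\psi(y)\|^2+\mathbf 1[x\text{ is bad}]
\]
has mean at most $30c/q$.

\emph{Step 3: the score is large on sensitive rows.} Let $f(x,y)>120q\bar f$, and suppose that $x$ is not bad. Under $\pi_{xy}$ we have $\hat f>60q\bar f$ with probability at least $0.9$. Under $\pi_{x*}$, each of three events has probability at least $0.9$: the planted row has loss at most $30q\bar f$; the other rows have total loss at most $10q\bar f$; and the scheme is correct. Together they give $\hat f\le60q\bar f$. So the total variation distance satisfies $\TV(\pi_{xy},\pi_{x*})\ge0.6$, and
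\[
\langle\sqrt{\pi_{xy}},\sqrt{\pi_{x*}}\rangle\le\sqrt{1-0.6^2}=0.8.
\]
We finish with the Pythagorean argument of~\cite{BJKS}. Write $\pi_{x*}=\alpha_x\bar\beta$ and $\pi_{*y}=\bar\alpha\beta_y$, where $\bar\alpha$ and $\bar\beta$ are the corresponding averages. Both $\bar\alpha\beta_y$ and $\bar\alpha\bar\beta$ are probability distributions. By the AM--GM inequality,
\[
\langle\phi(x),\psi(y)\rangle=\sum_\tau\sqrt{\alpha_x\bar\alpha}\sqrt{\beta_y\bar\beta}
\le\frac12\sum_\tau\alpha_x\sqrt{\beta_y\bar\beta}+\frac12\sum_\tau\bar\alpha\sqrt{\beta_y\bar\beta}\le\frac{0.8+1}2 .
\]
Thus $\|\phi(x)-\psi(y)\|^2\ge0.2$ and $g_q(x,y)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g=120+\sum_q240\,q\,g_q$, where $q$ ranges over the powers of two in $[n]$. Suppose that $s_\mu(z)>120$, and take the largest such $q$ with $s_\mu(z)>120q$. Then $s_\mu(z)\le240q$ or $n<2q$. So $g\ge\min(n,s_\mu)$ everywhere. Since $\mu$ was arbitrary, $V(n)\le120+7200\,c\,(1+\log_2n)$. Finally, $c\ge1$ by \eqref{eq:trivial}.
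\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $V=V(n)$ and $G=G(n)$.

\begin{lemma}[\bf One score for all dominated datasets]\label{lem:minimax}
Let $(\hat f)_{f\in\F}$ be nonnegative numbers and $s(z)=\min\{1,\sup_ff(z)/\hat f\}$. There is a score $g\ge s$ with the following property. If $Q$ has at most $n$ rows and $f(Q)\le12\hat f$ for all $f\in\F$, then $g(Q)\le13V$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of nonnegative measures $\nu$ on $\Z$ with mass at most $n$ and $\int f\,d\nu\le12\hat f$ for all $f$. It is convex and compact. Take $\nu\in\mathcal M$ of mass $q>0$ and let $\mu=\nu/q$. Then $\hat f\ge(q/12)\E_\mu f$ for all $f$, so
\[
s\le\min(1,12s_\mu/q)\le(12/q)\min(n,s_\mu).
\]
By Definition~\ref{def:V}, $\inf_{g\ge s}\int g\,d\nu\le12V$, where $g$ ranges over scores. This also holds for $\nu=0$. The scores $g\ge s$ form a nonempty convex set, and $\int g\,d\nu$ is bilinear. The minimax theorem, which needs only one side to be compact~\cite{Sion}, gives $\inf_{g\ge s}\max_{\nu\in\mathcal M}\int g\,d\nu\le12V<13V$.
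\end{proof}

\begin{lemma}[\bf A random half dominates all but a few rows]\label{lem:half}
Let $P$ have at most $n$ rows, and let $P'$ keep each one independently with probability $1/2$. Put $\sigma_i=\sup_ff(z_i)/f(P'\cup\{i\})$ and $O=\{i:\sigma_i>1/(K+1)\}$. With probability at least $1-2\delta$,
\[
\sum_{i\in P}\sigma_i\le2G/\delta,\qquad|O|\le4KG/\delta,\qquad f(P\setminus O)\le6f(P')\ \text{ for all }f\in\F .
\]
\end{lemma}
\begin{proof}
The value $\sigma_i$ is independent of whether $i\in P'$. So $\E\sum_{i\in P}\sigma_i=2\,\E\sum_{i\in P'}\sigma_i\le2G$, and Markov's inequality gives the first two claims with probability $1-\delta$.

For a fixed set $U$, a Chernoff bound gives $\Pr[|U\cap P'|<|U|/4]\le e^{-|U|/16}$. Since $K\ge16\ln(|\A|/\delta)$, with probability $1-\delta$ every $U\in\A$ satisfies $|U|\le4|U\cap P'|+K$. By Lemma~\ref{lem:levels}, for all $f$ and $u>0$,
\[
\#\{i\in P:f(z_i)\ge u\}\le4\,\#\{i\in P':(1+\eta)f(z_i)\ge u\}+K .
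\]
Every $i\notin O$ has $f(z_i)\le f(P')/K$. Integrating over $0<u\le f(P')/K$ gives $f(P\setminus O)\le4(1+\eta)f(P')+f(P')\le6f(P')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Opened rows are known to everyone. So everyone can compute the same $S$, $w$, $s$ and $g$ by a fixed rule, with no further communication.

With probability $0.99$, $P_h$ is empty and the empty set is a coreset of it. Suppose that iteration $\ell$ starts with an $\eps$-coreset of $P_{\ell+1}$, so $\hat f\in(1\pm\frac12)f(P_{\ell+1})$ for all $f$. Suppose also that the conclusion of Lemma~\ref{lem:half} holds for the pair $(P_\ell,P_{\ell+1})$. The fresh $u_i$ are independent of both events. We have
\begin{equation}\label{eq:dom}
f(P_\ell\setminus O)\le12\hat f\quad\text{for all }f\in\F .
\end{equation}
By Lemma~\ref{lem:minimax}, $\sum_{i\in P_\ell}\min(1,2Kg(z_i))\le|O|+26KV\le A$. Since $g\ge s$, Theorem~\ref{thm:vis} shows that with probability $1-\delta$ every row with $u_i\le p_i$ is opened. This costs $\tO(KVTb)$ bits. The new $S$ then equals the independent sample $\{i\in P_\ell:u_i\le p_i\}$.

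For $i\in P_\ell$ we have $f(z_i)/f(P_\ell)\le\min\{1,\frac32f(z_i)/\hat f\}\le2s(z_i)$. Apply Lemma~\ref{lem:sampling} with $B(f)=f(P_\ell)$. With probability $1-\delta$, the sample is an $\eps$-coreset of $P_\ell$. In particular, errors do not accumulate over the iterations.

For the size, the inequality $\min(1,2x/y)\le4x/(x+y)$ gives $s(z_i)\le4\sigma_i$. So the expected sample size is at most $1+16KG/\delta$, and the size is $\tO(KG)$ with probability $1-\delta$. The total failure probability is at most $0.01+5h\delta<0.05$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Let $q=\lceil4G\rceil$. If $q>n$, the parties send all rows at cost $O(Gb)$. So assume $q\le n$.

\begin{lemma}[\bf A random model exposes each sensitive row]\label{lem:witness}
Let $(\hat f)_{f\in\F}$ be nonnegative numbers, let $t>0$, and let $D_t=\{z:f(z)>t\hat f\text{ for some }f\in\F\}$. There is a finitely supported distribution $\lambda$ on $\F$ such that $\Pr_{f\sim\lambda}[f(z)>t\hat f/q]\ge1/(2q)$ for every $z\in D_t$.
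\end{lemma}
\begin{proof}
There are finitely many sets $\{z:f(z)>t\hat f/q\}$. By the minimax theorem, it suffices to show that every distribution $\nu$ on $D_t$ gives mass at least $1/(2q)$ to one of them.

For each $y\in D_t$ fix $f_y$ with $f_y(y)>t\hat f_y$. Draw $y_1,\dots,y_q$ independently from $\nu$. Call $i$ \emph{isolated} if $f_{y_i}(y_j)\le t\hat f_{y_i}/q$ for all $j\ne i$. An isolated row has sensitivity above $1/2$ in this dataset, so at most $2G\le q/2$ rows are isolated. By symmetry, row $1$ is not isolated with probability at least $1/2$. A union bound gives $\Pr[f_{y_1}(y_2)>t\hat f_{y_1}/q]\ge1/(2q)$. Now fix the best $y_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We change only Line~\ref{line:find} of Algorithm~\ref{alg:main}, which must open every $i\in P_\ell$ with $u_i\le p_i$. Rows with $u_i\le1/n$ are opened directly. Any other such row lies in a set $I_r$ of Algorithm~\ref{alg:vis}, and then $z_i\in D_t$ for $t=r/(4K)$.

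For each $r$, draw $O(q\log n)$ public samples $f$ from the distribution of Lemma~\ref{lem:witness}, ignoring any that are identically zero. With probability $1-n^{-10}$, each data row in $D_t$ satisfies $f(z_i)>t\hat f/q$ for one of them. For each sampled $f$, let $\theta=t\hat f/q$ if $\hat f>0$. Otherwise let $\theta$ be the least positive value of $f$. It remains to find all $i\in I_r$ with $a_i:=f(z_i)/\theta\ge1$.

To test a set $J$, estimate $f(J)$ with $\Est(n)$ bits and say yes if the estimate is at least $\theta/2$. This is a test in the sense of Appendix~\ref{app:vis}. By \eqref{eq:dom},
\[
\E_u\sum_{i\in I_r}\min(1,a_i)\le|O|+\frac r2\cdot\frac{12\hat f}\theta\le|O|+24Kq=\tO(KG).
\]
By a Chernoff bound and Lemma~\ref{lem:find}, $\tO(KG)$ tests and opened rows suffice for this $f$, with failure probability an arbitrarily small power of $1/n$. There are $\tO(G)$ triples $(\ell,r,f)$, which proves the first bound. The second follows from \eqref{eq:K} and Lemma~\ref{lem:G}.
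\end{proof}

\section{Omitted Proofs in Section~\ref{sec:kmeans}}\label{app:kmeans}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{lemma}[\bf Two centers give a score]\label{lem:twoscore}
For every $C=\{c_1,c_2\}$ there is a score $g_C$ with $\dist(z,C)^2\le g_C(z)\le18\dist(z,C)^2$.
\end{lemma}
\begin{proof}
Let $\tilde z^{(j)}$ be the nearer of $c_1^{(j)}$ and $c_2^{(j)}$ to $z^{(j)}$. Then $\|z-\tilde z\|\le\dist(z,C)$. Let $H$ be the affine hull of $C$. The function
\[
g_C(z)=2\|z-\tilde z\|^2+4\dist(\tilde z,H)^2
\]
is a score. The vectors $\tilde z-c_1$ and $\tilde z-c_2$ are supported on disjoint blocks, so $c_1,\tilde z,c_2$ is a right triangle, possibly degenerate. Its height satisfies $\dist(\tilde z,H)^2\ge\frac12\dist(\tilde z,C)^2$, which gives the lower bound. The upper bound follows from $\dist(\tilde z,H)\le2\dist(z,C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
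Fix $\mu$. Let $C=\{c_1,c_2\}$ be optimal for $\mu$, with cost $\omega$ and cluster masses $\mu_1\ge\mu_2$. Put $\kappa=\|c_1-c_2\|^2$ and $R=\E_\mu\|z-c_1\|^2$. Then $\omega\le R\le2\omega+2\mu_2\kappa$.

Let $f$ be a $2$-means loss, so $\bar f=\E_\mu f\ge\omega$. For all points $x,y$ we have $f(x)\le2f(y)+2\|x-y\|^2$. Averaging this over a cluster gives $\mu_af(c_a)\le4\bar f$ for $a=1,2$. Hence $f(c_1)\le8\bar f$ and $f(c_2)\le16\bar f+2\kappa$. It follows that
\[
Rf(c_2)\le2\omega(16\bar f+2\kappa)+8\kappa\bar f\le(32R+12\kappa)\bar f .
\]
If $z$ is nearer to $c_2$, then $\kappa\le4\|z-c_1\|^2$. Comparing each $z$ with its nearer center gives
\[
s_\mu(z)\le\frac{2g_C(z)}\omega+64+\frac{96\|z-c_1\|^2}R .
\]
The right side is a score with mean at most $36+64+96=196$. If $\omega$ or $R$ is zero, replace its reciprocal by a large constant. The affected term has mean zero, and since $\Z$ is finite it is at least $n$ wherever it is nonzero. So $V(n)\le196$ in all cases. Finally, $\vc(\F)=O(d)$, and Theorem~\ref{thm:upper} applies.
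\end{proof}

\subsection{Proof of Theorem~\ref{thm:klower}}

\begin{proof}
We adapt the multiparty disjointness argument of~\cite{BJKS}. Choose $k_j$ with $\sum_jk_j=k-2$ and $\prod_j(k_j+1)=M(k-1,T)$. Let $\Gamma=\prod_j\{0,\dots,k_j\}$, and let $E$ be the set of the $k-2$ points of $\Gamma$ with exactly one nonzero coordinate. Take $z_i=B_iD_i$, where the $D_i$ are uniform in $E$, the $B_i$ are uniform bits, and all are independent.

Suppose that the scheme uses $c<n/(800k^2)$ bits, and let $\Pi$ be its transcript including the coins. Since $\sum_i\mathrm I(B_i;\Pi\mid D)\le c$, some $i$ has $\mathrm I(B_i;\Pi\mid D)\le c/n$. For $z\in\Gamma$, let $\pi_z$ be the law of $\tau=(D_{-i},\Pi)$ when row $i$ is replaced by $z$. By Pinsker's inequality, $\mathrm I(B_i;\tau\mid D_i=e)\ge\frac12\TV(\pi_0,\pi_e)^2$. Therefore
\[
\sum_{e\in E}\TV(\pi_0,\pi_e)^2\le\frac{2kc}n,\qquad\text{and so}\qquad\sum_{e\in E}\TV(\pi_0,\pi_e)\le\sqrt{2k^2c/n}<0.05 .
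\]

Given $D_{-i}$, the inputs of the parties are independent. By the rectangle property, $\pi_z(\tau)$ is a product of $T$ factors, the $j$th of which depends on $z$ only through $z^{(j)}$. Let $z[j]\in E\cup\{0\}$ be $z$ with all coordinates but the $j$th set to zero. On the support of $\pi_0$ we then have $\pi_z/\pi_0=\prod_jr_j$, where $r_j=\pi_{z[j]}/\pi_0$. Hence
\[
\TV(\pi_0,\pi_z)=\E_{\pi_0}\Big(1-\prod_jr_j\Big)_+\le\sum_j\E_{\pi_0}(1-r_j)_+=\sum_j\TV(\pi_0,\pi_{z[j]})<0.05 .
\]

Under $\pi_z$, all rows lie in $E\cup\{0,z\}$, which has at most $k$ points. So $\OPT=0$, and the output $C$ contains $z$ with probability at least $0.9$. The output is a function of $\Pi$. Thus, under $\pi_0$, every $z\in\Gamma$ lies in $C$ with probability above $0.85$. This gives $\E|C|>0.85|\Gamma|$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kupper}}

The first lemma is the volume sampling bound of~\cite{DRVW,DW}. We include its short proof.

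\begin{lemma}[\bf Interpolation from few coordinates]\label{lem:volume}
Let $H\subseteq\R^N$ be an affine subspace of dimension $r$, and let $v_1,\dots,v_n\in\R^N$. There is an affine map $\Lambda:\R^N\to H$ that depends on only $r$ coordinates and satisfies $\sum_i\|v_i-\Lambda v_i\|^2\le(r+1)\sum_i\dist(v_i,H)^2$.
\end{lemma}
\begin{proof}
Translate so that $0\in H$, and let the columns of $U$ be an orthonormal basis of $H$. Pick an $r$-set $J$ of coordinates with probability $\det(U_J)^2$. These numbers sum to $1$ by the Cauchy--Binet formula. Let $\Lambda v=UU_J^{-1}v_J$.

Let $e$ be the component of $v$ orthogonal to $H$. Then $v-\Lambda v=e-\Lambda e$ vanishes on $J$. By the Schur complement formula, its coordinate $l\notin J$ equals $\pm\det([U\ e]_{J\cup\{l\}})/\det(U_J)$. Using Cauchy--Binet again,
\[
\E\|v-\Lambda v\|^2\le(r+1)\sum_{|J'|=r+1}\det([U\ e]_{J'})^2=(r+1)\|e\|^2 .
\]
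Sum over the $v_i$ and fix the best $J$.
\end{proof}

\begin{lemma}[\bf Few bits predict the whole row]\label{lem:bits}
In Algorithm~\ref{alg:kmeans}, some affine function $c$ of at most $k-1$ bits $\beta_e$ satisfies $\sum_i\|z_i-c(z_i)\|^2\le28k^3\,\OPT$. Every function of at most $k-1$ bits $\beta_e$ takes at most $M(k,T)$ values on $\Z$.
\end{lemma}
\begin{proof}
Restricting centers to data points at most doubles the optimal cost, so the sets $C_j$ exist. The local optima sum to at most $\OPT$, so $\sum_i\|z_i-\hat z_i\|^2\le2\,\OPT$. The rounded rows $\hat z_i$ therefore have $k$-means cost at most $6\,\OPT$. Some $k$ of the rounded rows, used as centers, give them cost at most $12\,\OPT$.

Let $\ell_e$ be the length of the edge $e$, and put $\Phi(z)=(\ell_e\beta_e(z))_e$. In block $j$, the vectors $\Phi(z)$ and $\Phi(y)$ differ on the edges of the tree path from $\hat z^{(j)}$ to $\hat y^{(j)}$. This path has fewer than $k$ edges. Since the tree is a minimum spanning tree, each has length at most $\|\hat z^{(j)}-\hat y^{(j)}\|$. Hence
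\[
\|\Phi(z)-\Phi(y)\|^2\le k\|\hat z-\hat y\|^2 .
\]
Conversely, $\hat z^{(j)}$ equals the root of tree $j$ plus $\sum_e\Phi_e(z)u_e$, where $e$ ranges over that tree and $u_e$ is the unit vector along $e$. So $\hat z=\Psi(\Phi(z))$ for an affine map $\Psi$. Different blocks are orthogonal, so $\Psi$ is $\sqrt k$-Lipschitz.

Let $H$ be the affine hull of the images under $\Phi$ of the $k$ chosen rows. Then $\dim H\le k-1$ and $\sum_i\dist(\Phi(z_i),H)^2\le12k\,\OPT$. Take $\Lambda$ from Lemma~\ref{lem:volume} and set $c=\Psi\circ\Lambda\circ\Phi$. Then $\sum_i\|\hat z_i-c(z_i)\|^2\le12k^3\,\OPT$, and so $\sum_i\|z_i-c(z_i)\|^2\le(4+24k^3)\OPT$.

For the second claim, suppose that $k_j$ of the chosen edges lie in tree $j$. Deleting them leaves $k_j+1$ components, and the component of $\hat z^{(j)}$ determines their bits. So at most $\prod_j(k_j+1)\le M(k,T)$ patterns occur.
\end{proof}

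\begin{proof}[Proof of Theorem~\ref{thm:kupper}]
Line 1 costs $O(kTb)$ bits. By Theorem~\ref{thm:upper} and Remark~\ref{rem:examples}(a), Line 3 costs $\tO((d+kT)^2Tb)$ bits and succeeds with probability at least $0.95$.

For every candidate $c$ in Line 4, each coordinate of $z-c(z)$ is linear in $(z,\beta(z),1)$. So $\|z-c(z)\|^2$ is a score, and $(S_0,w_0)$ preserves its sum within a factor $1\pm\frac12$. By Lemma~\ref{lem:bits},
\[
|C_0|\le M(k,T),\qquad g(P)\le\gamma\le84k^3\,\OPT .
\]
If $\gamma=0$, then $C_0$ has cost zero. Otherwise consider the family $\F'=\{\dist(\cdot,C_0\cup C)^2:|C|\le k\}$. Since $c(z)\in C_0$, every $f\in\F'$ satisfies $f\le g$. A set $\{f\ge t\}$ is the intersection of at most $k$ complements of balls with a member of the fixed nested family $\{\dist(\cdot,C_0)^2\ge t\}$. So $\vc(\F')=O(dk\log(2k))$, regardless of $|C_0|$.

Apply Lemma~\ref{lem:sampling} to $\F'$ with $B(f)=\gamma$, accuracy $\eps'=\eps/(168k^3)$ and $\delta=0.02$. The corresponding value of \eqref{eq:K} is $K'=\tO(dk^7\eps^{-2})$. Theorem~\ref{thm:vis}, with $a=K'g/\gamma$, $A=K'$ and $\delta=0.02$, draws the sample with $\tO(K'Tb)$ bits. With probability at least $0.9$ overall, the sample estimates every $f\in\F'$ within $\eps'\gamma\le\eps\,\OPT/2$. Comparing $C$ with an optimal set $C^*$ of $k$ centers gives
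\[
\cost(P,C_0\cup C)\le\cost(P,C_0\cup C^*)+\eps\,\OPT\le(1+\eps)\OPT .\qedhere
\]
\end{proof}

\end{document}
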